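\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\load}{load}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Relax, Round, and Pay:\\ Budget Feasible Mechanisms from\\ Subadditive Concave Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when an approximation algorithm for a budgeted maximization problem can be turned into a truthful procurement auction whose payments respect the budget. The known mechanisms for general XOS and subadditive valuations need exact demand queries, which are NP-hard to answer for many problems that are easy to approximate. We show that a fractional relaxation is enough. Suppose that a nondecreasing valuation has an efficiently computable relaxation that is concave and subadditive, as the standard packing, coverage and configuration linear programs are. Then every deterministic polynomial time algorithm that achieves a $1/\rho$ fraction of the fractional optimum yields a randomized polynomial time $O(\rho)$-approximation mechanism. The algorithm is used as a black box and need not be monotone. Unlike in the reduction of Lavi and Swamy for social welfare, the mechanism is truthful for every outcome of its coin flips, and it never exceeds the budget. The hidden constant is absolute, but large. Our main tool is a way of paying for non-monotone rules. It also shows that, for subadditive valuations and $n$ agents who each cost at most a $1/\Theta(\log\log n)$ fraction of the budget, asking for truthfulness and budget feasibility only in expectation gains at most a constant factor. We give applications to matchings in which an agent owns many edges, and to independence systems in which an agent can serve in several ways.
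\end{abstract}

\section{Introduction}

A buyer with a budget $B$ wants to hire some of $n$ agents. Hiring a set $S$ brings a value $v(S)$, and each agent $i$ has a cost $c_i$ that only he knows. The buyer needs a mechanism in which reporting the true cost is a dominant strategy and the payments add up to at most $B$. Its performance is measured against the best set that the buyer could afford if the costs were public.

When the costs are public, this is a budgeted optimization problem, and the usual way to attack it is to solve a linear or concave relaxation and round the solution. Such algorithms are of no immediate use in an auction. An agent who lowers his bid changes the whole fractional solution, and the rounding may then drop him. Even a monotone algorithm may have threshold payments far above $B$.

Amanatidis, Birmpas and Markakis \cite{ABM16} drew attention to the lack of a method for converting algorithms into budget feasible mechanisms, and gave two partial answers. For submodular valuations, they used a relaxation with a bounded integrality gap to derandomize a greedy mechanism. For additive values restricted to an independence system, they converted any $\rho$-approximation for the unbudgeted problem into a mechanism with ratio $2\rho+1$, or $2\rho+2$ deterministically. In both cases the valuation itself suggests a price for each agent, proportional to a marginal value or to a fixed value. In general no such price is available, since the worth of an agent depends on the solution in which he ends up. The mechanisms for general XOS and subadditive valuations deal with this by computing an \emph{exact} maximizer of value minus price. For an explicitly given problem this step is often NP-hard, even when a constant factor approximation is easy.

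\medskip
\noindent\textbf{Contribution:} Our main result (Theorem \ref{thm:main}) is a general conversion. Let $v$ be nondecreasing, and let $f$ be an efficiently computable, concave and subadditive relaxation of $v$ (Definition \ref{def:relax}). Suppose that a deterministic polynomial time algorithm always finds an affordable set whose value is within a factor $\rho$ of the fractional optimum. Then there is a polynomial time $O(\rho)$-approximation mechanism that is universally truthful and always budget feasible. It makes no demand queries and never evaluates $v$.

We begin (Section \ref{sec:rules}) with a quantity that we call the \emph{exposure} of a possibly non-monotone selection rule. Bounded exposure is necessary for a rule to be paid for truthfully within the budget. We show that, up to constant factors, it is also sufficient when the rule selects affordable sets and no cost exceeds $B/\Theta(\log\log n)$. In that range of costs, and for subadditive valuations, it follows that a mechanism that is truthful and budget feasible only in expectation can be made to have both properties always, at a constant factor loss.

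In Section \ref{sec:main} we obtain a rule of bounded exposure from the relaxation, and we remove the restriction on the costs by a separate argument. Section \ref{sec:apps} has applications. They include an $O(d)$-approximation for matchings in hypergraphs of rank $d$ where each agent owns an arbitrary set of edges, a common generalization of the coverage and matching problems of \cite{ABM16}.

Our mechanisms are randomized and our constants are large, so we do not improve the ratios known for submodular valuations or for the problems of \cite{ABM16}. Nor do we handle algorithms that come with no relaxation.

\medskip
\noindent\textbf{Related Work:} The model is due to Singer \cite{Singer10}. For nondecreasing submodular valuations, his ratio was improved by Chen et al.~\cite{CGL11} and in a long sequence of later papers; Han and Lu \cite{HL26} recently obtained $3.796$. Feasibility constraints were studied for additive values in \cite{ABM16,LMSZ17}, and for submodular values on $p$-systems in \cite{AKS19}. Horel et al.~\cite{HIM14} used a concave relaxation for one particular submodular objective.

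Subadditive valuations were first considered by Dobzinski et al.~\cite{DPS11}. With demand queries, Bei et al.~\cite{BCGL12} obtained a constant ratio for XOS valuations and $O(\log n/\log\log n)$ for subadditive ones, and the latter bound was derandomized in \cite{BGGST22}. Bei et al.\ also state a bound in terms of an integrality gap. That gap measures the distance of $v$ from XOS, and the mechanism still optimizes exactly. Neogi et al.\ achieved, in polynomial time with demand queries, a constant for XOS valuations \cite{NPS24} and $O(\log\log n)$ for subadditive ones \cite{NPS25}.

A preprint of Anagnostides et al.~\cite{A26b}, which builds on \cite{A26a} and which we cite from memory, obtains a constant for subadditive valuations with demand queries. We credit to that line of work the smoothing in Lemma \ref{lem:smooth} and the use of a potential that trades the logarithm of the value against cost. We prove everything that we use about them. A constant ratio with demand queries is the special case of our theorem where $f$ is the configuration LP.

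For social welfare, Lavi and Swamy \cite{LS11} turn LP-based algorithms into mechanisms that are truthful in expectation, using the decomposition of Carr and Vempala \cite{CV02}. Our Lemma \ref{lem:round} is a multiplicative weights version of that decomposition. In welfare maximization, truthfulness in expectation can be strictly more powerful than universal truthfulness \cite{DD09}, and general black-box reductions do not exist \cite{CIL12}.

\section{Definitions and Notation}

The set of agents is $A=[n]$, with $n\ge2$. The valuation $v:2^A\to\mathbb{R}_{\ge0}$ is nondecreasing and $v(\emptyset)=0$. We write $c(S)=\sum_{i\in S}c_i$ and $\opt=\max\{v(S): c(S)\le B\}$. For $x\in[0,1]^n$, the vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. The indicator vector of $S$ is $\one_S$.

\begin{definition}\label{def:relax}
A \emph{relaxation} of $v$ is a continuous, nondecreasing, concave function $f:[0,1]^n\to\mathbb{R}_{\ge0}$ that can be evaluated in polynomial time and satisfies
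\begin{enumerate}
\item[\emph{(i)}] $f(0)=0$ and $f(\one_S)\ge v(S)$ for every $S$;
\item[\emph{(ii)}] \emph{(subadditivity)} $f(x)\le f(x_S)+f(x_{A\setminus S})$ for every $x$ and $S$.
\end{enumerate}
The \emph{fractional optimum} is
\[\opt_f(c,B)=\max\{f(x): c\cdot x\le B,\ x_i=0\text{ whenever }c_i>B\}.\]
A \emph{$\rho$-approximation relative to $f$} is a deterministic polynomial time algorithm $\alg$ that, given any costs $c\ge0$ and any budget $B$, returns a set $S$ with $c(S)\le B$ and $v(S)\ge\opt_f(c,B)/\rho$.
\end{definition}

The algorithm does not have to look at $f$. If $f$ has integrality gap at most $\gamma$, even by a nonconstructive proof, then any deterministic polynomial time $\alpha$-approximation qualifies with $\rho=\alpha\gamma$.

\medskip
\noindent\textbf{Mechanism Design.} A deterministic mechanism maps bids $b$ to a set of winners and to payments. It is \emph{truthful} if bidding $c_i$ always maximizes the utility of agent $i$, \emph{individually rational} if this utility is nonnegative, and \emph{budget feasible} if the payments never total more than $B$. We call a randomized mechanism \emph{universal} if it is a distribution over deterministic mechanisms with all three properties. It is an $\alpha$-approximation if the expected value of the winners under truthful bidding is at least $\opt/\alpha$.

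We only need the easy direction of Myerson's characterization \cite{Myerson81}. Suppose that each agent receives at most one \emph{offer}, which does not depend on his own bid. He wins and is paid the offer if his bid does not exceed it, and otherwise he is paid nothing. Such a mechanism is truthful and individually rational.

From now on the budget of the buyer is scaled to $1$. We fix
\[\lambda=256,\qquad L=\lceil\log_2n\rceil+1,\]
and we let $k$ be the smallest power of two with $k\ge\max\{\lambda,8\ln(2L)\}$. Thus $k=O(\log\log n)$. A cost is \emph{small} if it is at most $1/k$, \emph{medium} if it lies in $(1/k,1/\lambda]$, and \emph{large} otherwise.

\section{Paying for Non-Monotone Rules}\label{sec:rules}

Fix $\ell$ consecutive powers of two, called \emph{levels}, and let $h$ be the largest. A \emph{profile} $y$ assigns to each agent a level or $\infty$. A bid is \emph{rounded} to the smallest level that is at least as large, or to $\infty$ if there is none. A \emph{selection rule} is a randomized algorithm that maps each profile $y$ to a set $S(y)\subseteq\{i:y_i<\infty\}$. Below, $s$, $t$ and $u$ always denote levels.

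\begin{definition}
The \emph{exposure} of a selection rule at a profile $y$ is
\[\sum_{i\in A}\ \sum_{t\ge y_i}t\cdot\Pr[i\in S(t,y_{-i})].\]
\end{definition}

Exposure counts what the agents could claim by raising their bids one at a time. The following consequence of the usual payment identity shows that it has to be bounded.

\begin{proposition}\label{prop:necessary}
Let $\mathcal M$ be truthful, individually rational and budget feasible, all in expectation. Consider a rule that, at every profile, selects each agent with probability no greater than $\mathcal M$ does (with $\infty$ read as the bid $2$). Then its exposure is at most $2$ at every profile.
\end{proposition}

\begin{proof}
Fix $y$ and an agent $i$ with $y_i<\infty$. Let $X(t)$ and $U(t)$ be his winning probability and expected utility when his cost and bid are $t$ and the others bid $y_{-i}$. An agent of cost $t/2$ may bid $t$, so $U(t/2)\ge U(t)+tX(t)/2$. Since $U(h)\ge0$, his expected payment at $y$ is
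\[y_iX(y_i)+U(y_i)\ge\tfrac12\sum_{t\ge y_i}tX(t).\]
The other agents have nonnegative expected payments, and the total is at most $1$.
\end{proof}

For the converse, we fix the coins of the rule separately for each profile. We could then offer every agent the highest level at which he would be selected. This is truthful, but it can exceed the budget. Cancelling the auction when it does would destroy truthfulness, because an agent could affect the cancellation. Instead, an agent is offered a price only if the budget is safe under \emph{every} bid with which he would accept it. Moreover, this test ignores all prices higher than his own. Define
\[\load_s(y)=\sum_{j\in A}\ \sum_{y_j\le t\le s}t\cdot\one[j\in S(t,y_{-j})].\]

\begin{algorithm}[H]
\DontPrintSemicolon\NoCaptionOfAlgo
Fix independent coins for the rule $S$ at every profile\;
Round the bids to a profile $y$\;
\For{each agent $i$}{
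Let $\theta_i$ be the largest level $s$ such that $i\in S(s,y_{-i})$ and $\load_s(u,y_{-i})\le1$ for all $u\le s$\;
If there is such a level, offer $\theta_i$ to $i$\;}
\caption{\textsc{Envelope}$(S)$}
\end{algorithm}
\medskip

The mechanism and its analysis only involve profiles that differ from $y$ in at most two coordinates. There are at most $q=(n(\ell+1))^2$ of them. It therefore suffices to produce the coins at a profile by a $q$-wise independent hash function, drawn before the bids are seen. So \textsc{Envelope} runs in polynomial time if $S$ does.

\begin{lemma}\label{lem:universal}
For every selection rule $S$, \textsc{Envelope}$(S)$ is universal.
\end{lemma}

\begin{proof}
Fix the coins. The offer to $i$ depends only on $y_{-i}$, which gives truthfulness and individual rationality. Suppose that there are winners, and let $i$ be one with the largest offer $s$. Since $y_i\le s$, his test includes the condition $\load_s(y)\le1$. Every winner $j$ has $y_j\le\theta_j\le s$ and $j\in S(\theta_j,y_{-j})$. Hence his payment is one of the terms of $\load_s(y)$.
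\end{proof}

\begin{theorem}\label{thm:envelope}
Suppose that $h\le1/(8\ln(2\ell))$. Suppose also that at every profile $y$ the rule has exposure at most $1/8$ and always satisfies $y(S(y))\le1/4$. Then, conditioned on $S(y)$, with probability at least $1/2$ all agents of $S(y)$ win in \textsc{Envelope}$(S)$ when the bids round to $y$.
\end{theorem}

\begin{proof}
Condition on $S(y)$. Fix $i\in S(y)$ and put $s=y_i$. Agent $i$ wins if $\load_s(y')\le1$ for each of the at most $\ell$ profiles $y'=(u,y_{-i})$ with $u\le s$.

Fix one such $y'$. The terms of $\load_s(y')$ with $t=y'_j$ add up to at most $y'(S(y'))\le1/4$. The terms with $t>y'_j$ involve pairwise distinct profiles. At most one of these profiles is $y$, and its term is at most $s\le1/4$. Let $Z$ be the sum of the remaining terms. They are independent of each other and of $S(y)$, and they lie in $[0,s]$. The exposure at $y'$ gives $\E[Z]\le1/8$. Therefore $\E[e^{Z/s}]\le e^{(e-1)/(8s)}\le e^{1/(4s)}$, and
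\[\Pr[\load_s(y')>1]\le\Pr[Z>1/2]\le e^{-1/(4s)}\le\frac{1}{2\ell}\cdot3s.\]
The last step uses both $e^{-1/(8s)}\le1/(2\ell)$ and $e^{-1/(8s)}\le8s/e\le3s$. By a union bound over $i$ and $u$, some agent of $S(y)$ loses with probability at most $\frac32y(S(y))\le3/8$.
\end{proof}

The \emph{small levels} are the numbers $2^{-j}/k$ for $0\le j<L$. They satisfy the first hypothesis of Theorem \ref{thm:envelope}, and the lowest is at most $1/n$. So if the true costs are rounded to small levels, then
\begin{equation}\label{eq:three}
y(Q)\le2c(Q)+1\le3\quad\text{for every affordable set $Q$ of agents with small costs.}
\end{equation}

\begin{corollary}\label{cor:tie}
Let $v$ be subadditive, and let $\mathcal M$ be an $\alpha$-approximation mechanism that is truthful, individually rational and budget feasible in expectation. There is a universal mechanism that makes polynomially many calls to $\mathcal M$ and has ratio $O(\alpha)$ on the instances where all costs are small.
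\end{corollary}

\begin{proof}
We define a rule on the small levels. Run $\mathcal M$ on $y$ independently $n$ times, and drop any winner with $y_i=\infty$. Cut each output into nonempty pieces of cost at most $1/4$, all but one of cost above $1/8$. List all the pieces, draw a uniform index in $[19n]$, and return the piece with that index, or $\emptyset$ if there is none.

Each agent is selected with at most $1/19$ of his probability in $\mathcal M$. So by Proposition \ref{prop:necessary} the exposure is at most $2/19<1/8$.

An output of $\mathcal M$ has expected cost at most $1$. It therefore yields at most $9$ pieces in expectation, and never more than $n$. Given one output, the others yield at most $18n$ pieces with probability at least $1/2$, and then every piece has an index in $[19n]$. By subadditivity, $\E[v(S(y))]\ge\E[v(\mathcal M(y))]/38$.

By \eqref{eq:three}, an optimal set splits into at most four sets that are affordable under $y$. Hence $\E[v(\mathcal M(y))]\ge\opt/(4\alpha)$. Lemma \ref{lem:universal} and Theorem \ref{thm:envelope} complete the proof.
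\end{proof}

\section{Mechanisms from Relaxations}\label{sec:main}

Throughout this section $f$ is a relaxation of $v$, and $\alg$ is a $\rho$-approximation relative to $f$. We will compete against $f(\one_O)$, where $O$ is an optimal set. By subadditivity, agents with $f(\one_{\{i\}})=0$ do not affect $f$, so we ignore them. If all coordinates of a profile are $\infty$, our rules select nobody.

Let $O_s$, $O_m$ and $O_l$ consist of the members of $O$ with small, medium and large costs. Let
\[\sigma=\max\Big\{f(x):\sum_ix_i\le1,\ x_i=0\text{ whenever }c_i>1\Big\}.\]
This quantity plays the role of the value of the best single agent, and it appears only in the analysis.

\subsection{Fractional Solutions and Their Rounding}

We first smooth $f$. Draw $\tau$ uniformly from $[0,1]$, let $R$ contain each agent independently with probability $\tau$, and define $F(x)=\E[f(x_R)]$.

\begin{lemma}\label{lem:smooth}
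The function $F$ is continuous, nondecreasing, concave and subadditive. For every $x$,
\[f(x)/2\le F(x)\le f(x)\qquad\text{and}\qquad\sum_{i\in A}\big(F(x)-F(x_{A\setminus\{i\}})\big)\le F(x).\]
\end{lemma}

\begin{proof}
The first four properties and the bound $F\le f$ are inherited from $f$. The sets $R$ and $A\setminus R$ have the same distribution, so subadditivity gives $f\le2F$. Let $\varphi(\tau)=\E[f(x_R)\mid\tau]$. Then $\varphi'(\tau)=\sum_i\E[f(x_{R\cup\{i\}})-f(x_{R\setminus\{i\}})\mid\tau]$. Hence the sum in the statement equals $\int_0^1\tau\varphi'(\tau)\,d\tau=f(x)-F(x)\le F(x)$.
\end{proof}

All levels in this section are at most $1/\lambda$. Let $D\subseteq[0,1]$ be a closed set containing $0$ and $1$. A \emph{solution} for a profile $y$ is a vector $x\in D^n$ with $x_i=0$ whenever $y_i=\infty$. With the convention $\infty\cdot0=0$, put
\[G_y(x)=\ln F(x)-\lambda\,y\cdot x,\]
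and let $\Phi(y)$ be the maximum of $G_y$ over the solutions. A solution is \emph{$\eps$-optimal} if $G_y(x)\ge\Phi(y)-\eps$.

\begin{lemma}\label{lem:potential}
Let $\eps\le1/4$, and let $x$ be $\eps$-optimal for $y$. For every agent $i$ and level $t>y_i$, let $x^{i,t}$ be $\eps$-optimal for $(t,y_{-i})$. Then
\begin{enumerate}
\item[\emph{(i)}] $y\cdot x\le3/\lambda$;
\item[\emph{(ii)}] $f(x)\ge f(\one_Q)/(80\lambda)$ for every set $Q$ with $y(Q)\le3$;
\item[\emph{(iii)}] $\sum_i\sum_{t>y_i}\max\{0,\ \lambda t\,x^{i,t}_i/2-\eps\}\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $C=\lambda\,y\cdot x$. Each agent contributes at most $1$ to $C$, so the agents can be split into two groups that each contribute at least $(C-1)/2$. By subadditivity, we can set one of the groups to zero and keep half of $F(x)$. Hence $(C-1)/2-\ln2\le\eps$, which gives $C<3$.

(ii) Cut $Q$ into pieces of cost at most $2/\lambda$, all but one of cost at least $1/\lambda$. There are at most $4\lambda$ pieces, so some piece $T$ has $F(\one_T)\ge f(\one_Q)/(8\lambda)$. Now $\ln F(x)\ge G_y(x)\ge G_y(\one_T)-\eps\ge\ln F(\one_T)-9/4$, and $e^{9/4}<10$.

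(iii) The function $\Phi$ is nonincreasing in each coordinate, and $x^{i,t}$ is also a solution for $(t/2,y_{-i})$. Therefore
\[\max\{0,\ \lambda t\,x^{i,t}_i/2-\eps\}\le\Phi(t/2,y_{-i})-\Phi(t,y_{-i}).\]
For an agent with $y_i<\infty$, the right-hand sides add up to $d_i=\Phi(y)-\Phi(h,y_{-i})$. Let $x^*$ maximize $G_y$, and put $\Delta_i=1-F(x^*_{A\setminus\{i\}})/F(x^*)$. Using $x^*$ at $(h,y_{-i})$ gives $d_i\le\lambda h\le1$. Using $x^*_{A\setminus\{i\}}$ gives $d_i\le-\ln(1-\Delta_i)$, which is at most $2\Delta_i$ when $\Delta_i\le1/2$. So $d_i\le2\Delta_i$ in all cases, and $\sum_i\Delta_i\le1$ by Lemma \ref{lem:smooth}.
\end{proof}

A \emph{box} fixes some coordinates to $0$ or $1$ and lets every other coordinate $x_i$ range over an interval $[0,a_i]$ with $0<a_i\le1$. The coordinates with $y_i=\infty$ are always fixed to $0$, and at least one coordinate is not.

\begin{lemma}\label{lem:box}
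The function $G_y$ can be maximized over a box to within an additive $\eps$, with failure probability at most $\gamma$, in time polynomial in the input size, $1/\eps$ and $1/\gamma$.
\end{lemma}

\begin{proof}
Since $F$ is nondecreasing, imposing $x_i\ge\eps a_i/(2n)$ on the free coordinates loses at most $\eps/2$. Since $F$ is concave and nonnegative, $F(x)/x_i$ is nonincreasing in $x_i$. So on the smaller box, $G_y$ is concave and $(2n/\eps)$-Lipschitz in each variable $x_i/a_i$. As $0\le f(x_R)\le2F(x)$, sampling estimates $G_y(x)$ to any inverse polynomial additive error, with exponentially small failure probability. Finally, a Lipschitz concave function on a cube can be maximized to an inverse polynomial additive error in randomized polynomial time, given evaluations with a sufficiently small inverse polynomial error (see, e.g., \cite{BLNR15}).
\end{proof}

Next we use $\alg$ to round an arbitrary fractional solution. The costs that we pass to it are artificial. They penalize the agents who have been used too often.

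\medskip
\begin{algorithm}[H]
\DontPrintSemicolon\NoCaptionOfAlgo
Set $\omega_i=1$ for all $i$, and $N=\lceil2\ln n/\delta\rceil$\;
\For{$j=1$ to $N$}{
Let $\Omega=\sum_i\omega_i$. Set $\hat c_i=8y_i+\frac{\omega_i}{\Omega(x_i+\delta)}$ if $y_i<\infty$, and $\hat c_i=3$ otherwise\;
$S_j=\alg(\hat c,2)$\;
Multiply $\omega_i$ by $1+\frac{\delta}{x_i+\delta}$ for every $i\in S_j$\;}
\Return $S_1,\dots,S_N$
\caption{\textsc{Round}$(y,x,\delta)$}
\end{algorithm}

\begin{lemma}\label{lem:round}
Let $x$ be a solution for $y$. Then $y(S_j)\le1/4$ for every $j$, and each agent $i$ lies in at most $4(x_i+\delta)N$ of the sets. If moreover $y\cdot x\le1/8$ and all agents with $y_i<\infty$ have true cost at most $1$, then $v(S_j)\ge(f(x)-\sigma)/\rho$ for every $j$.
\end{lemma}

\begin{proof}
The inequality $\hat c(S_j)\le2$ gives the first claim. It also shows that each iteration multiplies $\Omega$ by at most $1+2\delta$. Suppose that $i$ lies in $N_i$ of the sets. Since $\ln(1+r)\ge r\ln2$ for $r\in[0,1]$, comparing the final $\omega_i$ with the final $\Omega$ gives
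\[N_i\,\frac{\delta\ln2}{x_i+\delta}\le\ln n+2\delta N\le\tfrac52\delta N.\]
This proves the second claim.

If $y\cdot x\le1/8$, then $\hat c\cdot x\le2$ in every iteration. Let $T=\{i:\hat c_i>2\}$. Then $\sum_{i\in T}x_i\le1$, so $f(x_T)\le\sigma$. The vector $x_{A\setminus T}$ is feasible for $\opt_f(\hat c,2)$, and $f(x_{A\setminus T})\ge f(x)-\sigma$ by subadditivity.
\end{proof}

\subsection{Small Costs}

Here we use the small levels and $D=[0,1]$. At a profile $y$, the rule $S$ applies Lemma \ref{lem:box} with $\eps=1/(4nL)$ and $\gamma=1/(2n)$ to find a solution $x$. It then returns a uniformly random member of the list \textsc{Round}$(y,x,1/(8n))$. We call the resulting mechanism, \textsc{Envelope}$(S)$, \textsc{Small}.

\begin{lemma}\label{lem:small}
\textsc{Small} is universal and runs in polynomial time. Its expected value $V_s$ satisfies
\[V_s\ge\frac{f(\one_{O_s})}{320\lambda\rho}-\frac{\sigma}{2\rho}.\]
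\end{lemma}

\begin{proof}
Only the value needs an argument. We bound the exposure at an arbitrary profile $y$. For $t\ge y_i$, let $x^{i,t}$ be the solution computed at $(t,y_{-i})$. Sum $t\,x^{i,t}_i$ over the pairs $(i,t)$ for which this solution is $\eps$-optimal. By parts (i) and (iii) of Lemma \ref{lem:potential}, the sum is at most
\[\frac3\lambda+\frac2\lambda(2+nL\eps)=\frac{7.5}{\lambda}.\]
The sum of $t$ over all pairs is at most $2n/\lambda$. By Lemma \ref{lem:round} with $\delta=1/(8n)$, the exposure is at most
\[4\cdot\frac{7.5}\lambda+(4\delta+\gamma)\frac{2n}\lambda=\frac{32}\lambda=\frac18.\]
So Theorem \ref{thm:envelope} applies, and $V_s\ge\E[v(S(y))]/2$ at the true profile $y$. There, $x$ is $\eps$-optimal with probability at least $1/2$. In that event \eqref{eq:three} and Lemmata \ref{lem:potential} and \ref{lem:round} give $v(S(y))\ge\big(f(\one_{O_s})/(80\lambda)-\sigma\big)/\rho$.
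\end{proof}

\subsection{Medium Costs}

For larger prices the loads are not concentrated enough for the union bound in Theorem \ref{thm:envelope}. On the other hand, an affordable set contains at most $k$ agents of medium cost. We exploit this through a dichotomy in the spirit of the sunflower lemma: every agent is taken either fully or in a tiny amount. The fully taken agents need no rounding. The rest of the solution rounds to so many disjoint sets that one of them is likely to accept randomly guessed prices.

The levels are now the powers of two in $[1/k,1/\lambda]$. There are at most $k$ of them. Put
\[\eps=\frac1k,\qquad\eta=\frac1{8k(2k)^k},\qquad D=[0,\eta]\cup\{1\}.\]
The set of solutions is no longer convex, but we can still optimize over it.

\begin{lemma}\label{lem:search}
For any profile $z$, an $\eps$-optimal solution in $D^n$ can be found with failure probability at most $\gamma$, in time polynomial in the input size and $1/\gamma$.
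\end{lemma}

\begin{proof}
We describe a recursive procedure \textsc{Search}$(H)$, first called with $H=\emptyset$. It sets $C=\emptyset$ and performs $r=\lceil8/(\eta\eps)\rceil$ rounds. In each round it maximizes $G_z$ to within $\eps/4$ over the box where $x_i=1$ on $H$ and $x_i\le\eta$ on $C$. It then adds to $C$ all agents $i\notin H$ with $x_i>\eta$. After the last round it averages the $r$ vectors, multiplies the coordinates outside $H$ by $1-\eps/8$, and records the result as a \emph{candidate}. Finally, if $|H|<k$, it calls \textsc{Search}$(H\cup\{i\})$ for every $i\in C$. We estimate $G_z$ to within $\eps/4$ at every candidate and return the best one.

A coordinate outside $H$ exceeds $\eta$ in at most one round. Its value in the candidate is thus at most $(\eta+1/r)(1-\eps/8)\le\eta$, so every candidate is a solution.

Assume that all maximizations and estimates succeed. Let $x^*$ be an optimal solution and let $H^*=\{i:x^*_i=1\}$. By Lemma \ref{lem:potential}(i), $|H^*|\le3k/\lambda<k$. If a call has $H\subseteq H^*$ and its final set $C$ meets $H^*$, then one of its children has a larger subset of $H^*$ as its argument. So some call has $H\subseteq H^*$ and ends with $C\cap H^*=\emptyset$. All boxes of that call contain $x^*$. By concavity, the average has $G_z\ge\Phi(z)-\eps/4$. The scaling lowers $\ln F$ by at most $-\ln(1-\eps/8)\le\eps/4$ and does not raise the cost. Allowing for the estimation errors, the output is $\eps$-optimal.

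It remains to count the calls. Let $x$ be the vector found in some round. Halving its coordinates outside $H$ stays in the box and keeps half of $F(x)$. So $\lambda\,z\cdot x_{A\setminus H}/2\le\ln2+\eps/4$, and in particular $z\cdot x_{A\setminus H}\le1$. Hence a round adds at most $k/\eta$ agents to $C$. (If it adds more, a maximization has failed, and we stop and return $0$.) The number of calls is therefore $O((rk/\eta)^k)=k^{O(k^2)}$. This is $n^{o(1)}$, because $k=O(\log\log n)$. We divide the failure probability $\gamma$ among all the maximizations and estimates.
\end{proof}

Let $x(z)$ be the output of Lemma \ref{lem:search} with $\gamma=1/(2(n(k+1))^2)$. Let $H(z)=\{i:x_i(z)=1\}$, and let $x^\circ(z)=x(z)-\one_{H(z)}$. Our two mechanisms start in the same way. Each agent independently receives a \emph{floor} $p_i$, which is $0$ with probability $1/2$ and a uniformly random level otherwise. The bids are rounded to $y$, and we set $z_i=\max\{y_i,p_i\}$. Agent $i$ is \emph{available} if $y_i\le p_i$.

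\medskip
\begin{algorithm}[H]
\DontPrintSemicolon\NoCaptionOfAlgo
Draw the floors and form $z$\;
Run \textsc{Envelope} with the rule $H$ on the bids $z$\;
\caption{\textsc{Heavy}}
\end{algorithm}
\medskip
\begin{algorithm}[H]
\DontPrintSemicolon\NoCaptionOfAlgo
Draw the floors and form $z$\;
Compute the list \textsc{Round}$(z,x^\circ(z),\eta)$\;
Hire the first set in the list whose members are all available, if there is one, and pay each member his floor\;
\caption{\textsc{Light}}
\end{algorithm}

\begin{lemma}\label{lem:mediumuniversal}
\textsc{Heavy} and \textsc{Light} are universal and run in polynomial time.
\end{lemma}

\begin{proof}
Fix all coins. \textsc{Heavy} makes the offers of \textsc{Envelope}, except that it withdraws any offer below the agent's floor. These offers do not depend on the agent's own bid, and the budget is respected by Lemma \ref{lem:universal}.

In \textsc{Light}, an agent with floor $0$ is never available. An agent with a positive floor is available exactly when $b_i\le p_i$. All such bids give $z_i=p_i$, and hence the same outcome. So he faces either the offer $p_i$ or no offer. A hired set $S_j$ is paid $z(S_j)\le1/4$ in total.

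The running times follow from Lemma \ref{lem:search} and from $1/\eta=n^{o(1)}$.
\end{proof}

\begin{lemma}\label{lem:medium}
Let $V_m$ be the sum of the expected values of \textsc{Heavy} and \textsc{Light}. Then
\[V_m\ge\frac{f(\one_{O_m})}{640\lambda\rho}-\frac{\sigma}{2\rho}.\]
\end{lemma}

\begin{proof}
The pair $(z,x(z))$ has the same distribution in both mechanisms. Condition on it, and suppose that $x=x(z)$ is $\eps$-optimal. Write $H=H(z)$ and $x^\circ=x^\circ(z)$.

Consider \textsc{Heavy} first. With probability at least $1/2$, the solutions computed at all profiles that differ from $z$ in at most two coordinates are $\eps$-optimal. Every level $t$ satisfies $\lambda t/2-\eps\ge\lambda t/4$. So by parts (i) and (iii) of Lemma \ref{lem:potential}, every load tested by \textsc{Envelope} is then at most $3/\lambda+8/\lambda<1$, and all agents of $H$ win. Running $\alg$ with budget $1$, cost $0$ on $H$ and cost $2$ elsewhere shows that $v(H)\ge f(\one_H)/\rho$. Thus the conditional expected value of \textsc{Heavy} is at least $f(\one_H)/(2\rho)$.

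We claim that the conditional expected value of \textsc{Light} is at least $(f(x^\circ)-\sigma)/(2\rho)$. We may assume $f(x^\circ)>\sigma$. By Lemmata \ref{lem:potential}(i) and \ref{lem:round}, every set in the list has value at least $(f(x^\circ)-\sigma)/\rho$, and so it is nonempty. Each set has at most $k$ members, and each agent lies in at most an $8\eta$ fraction of the list. Hence we can greedily pick $1/(8k\eta)=(2k)^k$ pairwise disjoint sets from it.

Conditioned on $z$ and $x$, the floors are still independent. An agent with $z_i<\infty$ is available exactly when $p_i=z_i$. This value of $p_i$ is consistent with the observed $z_i$, and its prior probability is at least $1/(2k)$. So its conditional probability is also at least $1/(2k)$. Each of the disjoint sets is therefore entirely available with probability at least $(2k)^{-k}$, independently of the others. Some set is hired with probability at least $1-1/e>1/2$, which proves the claim.

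By subadditivity, the two conditional values add up to at least $(f(x)-\sigma)/(2\rho)$. Let $Q=\{i\in O_m:p_i=0\}$. Then $z(Q)\le2$, so $f(x)\ge f(\one_Q)/(80\lambda)$ by Lemma \ref{lem:potential}(ii). Given the floors, $x$ is $\eps$-optimal with probability at least $1/2$. Finally, $Q$ is a uniformly random subset of $O_m$, so $\E[f(\one_Q)]\ge f(\one_{O_m})/2$. Taking expectations gives the lemma.
\end{proof}

\subsection{The Main Mechanism}

Large costs are handled by hiring one agent. The mechanism \textsc{Single} assigns cost $1$ to every agent who bids at most $1$, and cost $2$ to the others. It runs $\alg$ with budget $1$ and pays $1$ to the agent returned, if any. It is universal, and its value $V_l$ is at least $\sigma/\rho$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon\NoCaptionOfAlgo
Run one of \textsc{Small}, \textsc{Heavy}, \textsc{Light} and \textsc{Single}, chosen uniformly at random\;
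\caption{\textsc{Relax-and-Pay}$(f,\alg)$}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $v$ be a nondecreasing valuation, let $f$ be a relaxation of $v$ in the sense of Definition \ref{def:relax}, and let $\alg$ be a $\rho$-approximation relative to $f$. Then \textsc{Relax-and-Pay} is truthful, individually rational and budget feasible for every outcome of its coins. It runs in polynomial time, accesses $v$ only through $f$ and $\alg$, and achieves an $O(\rho)$-approximation in expectation.
\end{theorem}

\begin{proof}
All four components are universal and run in polynomial time. The set $O_l$ has fewer than $\lambda$ members, so $f(\one_{O_l})\le\lambda\sigma$. By subadditivity and Lemmata \ref{lem:small} and \ref{lem:medium},
\begin{align*}
\opt&\le f(\one_{O_s})+f(\one_{O_m})+f(\one_{O_l})\\
&\le320\lambda\rho V_s+640\lambda\rho V_m+481\lambda\sigma\\
&\le640\lambda\rho\,(V_s+V_m+V_l).
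\end{align*}
The expected value of the mechanism is $(V_s+V_m+V_l)/4$, so its ratio is at most $2560\lambda\rho$.
\end{proof}

\begin{rem}
The theorem is asymptotic, and we have not tried to optimize either the ratio or the running time. There are no medium costs unless $8\ln(2L)>\lambda$, so \textsc{Heavy} and \textsc{Light} can be omitted for all but astronomically large $n$. They are needed to make the loss independent of $n$.
\end{rem}

\section{Applications}\label{sec:apps}

Each relaxation below is the value of a linear program in which $x$ appears only in the right-hand sides of packing constraints. It is therefore continuous, nondecreasing and concave. In the first two applications, subadditivity follows by splitting an LP solution according to the agents that own its variables. We discard agents with $c_i>B$. We also use the fact that an unaffordable set then has a subset of cost between $B/2$ and $B$.

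\subsection{Matchings with Bundles of Edges}

\noindent\emph{Budgeted Bundle Matching.} We are given a hypergraph whose edges have between $1$ and $d$ vertices and have values $w_e>0$. The edges are partitioned into bundles $E_1,\dots,E_n$, and hiring agent $i$ at cost $c_i$ makes all of $E_i$ usable. The value $v(S)$ is the maximum value of a matching in $\bigcup_{i\in S}E_i$.
\medskip

For $d=1$ this contains weighted coverage, for which demand queries are NP-hard. For bundles of size one it contains the matching problems of \cite{ABM16}. In general, $v$ is not submodular and an agent has no fixed value.

\begin{proposition}\label{prop:bundle}
Budgeted Bundle Matching has a relaxation with an $8d$-approximation relative to it.
\end{proposition}

\begin{proof}
Let $f(x)$ be the maximum of $\sum_ew_e\xi_e$ over $\xi\ge0$, subject to $\sum_{e\ni a}\xi_e\le1$ and $\sum_{e\in E_i:\,e\ni a}\xi_e\le x_i$ for all vertices $a$ and agents $i$. Let $(x,\xi)$ attain $W^*=\opt_f(c,B)$, and put $\pi_a=\frac1{2d}\sum_{e\ni a}w_e\xi_e$. Call an edge \emph{good} if $w_e\ge\sum_{a\in e}\pi_a$. The other edges contribute at most $\sum_a\pi_a\le W^*/2$ to $W^*$.

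Go through the agents in any order. For agent $i$, build a maximal matching $M_i$ greedily, in order of decreasing value, from his good edges that avoid the vertices covered so far. If $w(M_i)\ge c_iW^*/(4dB)$, accept him and cover the vertices of $M_i$. Let $W$ be the total value of the accepted matchings.

The edges that meet a vertex covered at the end contribute at most $2d\sum_{a\text{ covered}}\pi_a\le2dW$ to $W^*$. Every other good edge belongs to a rejected agent $i$, and it meets an edge of $M_i$ of at least the same value. These edges of agent $i$ contribute at most $d\,x_i\,w(M_i)\le x_ic_iW^*/(4B)$, which sums to at most $W^*/4$ over the agents. Hence $W\ge W^*/(8d)$. If the accepted agents are affordable, return them. Otherwise return a subset of cost between $B/2$ and $B$. By the acceptance rule, its value is also at least $W^*/(8d)$.
\end{proof}

\subsection{Independence Systems with Alternatives}

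\noindent\emph{Independence System Knapsack with Alternatives.} The elements of an independence system have values $w_e$ and are partitioned into sets $E_1,\dots,E_n$. The set $E_i$ lists the ways in which agent $i$ can serve, and no independent set contains two of them. The value $v(S)$ is the maximum value of an independent subset of $\bigcup_{i\in S}E_i$.
\medskip

The problem of \cite{ABM16} is the case $|E_i|=1$. Let $P$ be an explicitly given packing polytope that contains the indicator vectors of the independent sets.

\begin{proposition}\label{prop:alt}
Suppose that a deterministic polynomial time algorithm, given any weights $w'\ge0$, finds an independent set of weight at least $\frac1\rho\max_{\xi\in P}w'\cdot\xi$. Then the budgeted problem has a relaxation with a $\max\{2\rho,4\}$-approximation relative to it.
\end{proposition}

\begin{proof}
Let $f(x)=\max\{w\cdot\xi:\xi\in P,\ \xi(E_i)\le x_i\text{ for all }i\}$, and let $W^*=\opt_f(c,B)$. For $e\in E_i$, put $w'_e=\max\{0,w_e-c_iW^*/(2B)\}$. The optimal fractional solution has $w'\cdot\xi\ge W^*/2$. So the algorithm finds an independent set of value at least $W^*/(2\rho)$ in which every element has $w'_e>0$. If its owners are affordable, return them. Otherwise return a subset of cost between $B/2$ and $B$, which has value at least $W^*/4$.
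\end{proof}

One example is \emph{interval selection}. Each agent can work in one of several time intervals, the value depends on the interval, and the chosen intervals must be disjoint. The unbudgeted problem is NP-hard \cite{Spieksma99}, and hence so are demand queries. The LP with one constraint for each agent and each interval endpoint can be rounded with $\rho=2$ \cite{BGNS01}.

\subsection{Valuations Given by Demand Queries}

\begin{proposition}\label{prop:demand}
A subadditive valuation with value and demand oracles has a relaxation with a $3$-approximation relative to it.
\end{proposition}

\begin{proof}
Let $f(x)$ be the maximum of $\E[v(S)]$ over the random sets $S$ with $\Pr[i\in S]\le x_i$ for all $i$. It is subadditive because $v$ is. Dual separation for this LP, and for its budgeted version, is a demand query. So both can be solved in polynomial time, with solutions of polynomial support. Cut every set $S$ in the support of an optimal budgeted solution into at most $1+2c(S)/B$ affordable pieces. Since $\E[c(S)]\le B$, the best piece has value at least $\opt_f(c,B)/3$.
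\end{proof}

Theorem \ref{thm:main} and Propositions \ref{prop:bundle}--\ref{prop:demand} give the following. We do not claim part (iii) as new (see \cite{A26b}).

\begin{corollary}
There are randomized, universally truthful, individually rational, budget feasible, polynomial time mechanisms with ratio
\begin{enumerate}
\item[\emph{(i)}] $O(d)$ for Budgeted Bundle Matching;
\item[\emph{(ii)}] $O(\rho)$ for Independence System Knapsack with Alternatives, under the hypothesis of Proposition \ref{prop:alt}, and in particular $O(1)$ for interval selection;
\item[\emph{(iii)}] $O(1)$ for subadditive valuations with value and demand oracles.
\end{enumerate}
\end{corollary}

\section{Conclusions}

For algorithms whose guarantee is proved against a subadditive concave relaxation, private costs and a hard limit on the payments cost only a constant factor. We leave three questions open. The first is whether the conversion can be made deterministic. Our proof of Theorem \ref{thm:envelope} relies on rounding independently at different profiles, and we do not see how to avoid this. The second is whether a constant factor loss is possible for an arbitrary approximation algorithm, with no relaxation at all. For small costs, Section \ref{sec:rules} reduces this to finding a good selection rule of bounded exposure, a task that involves neither payments nor monotonicity. The third is to find the right constant in Theorem \ref{thm:main}, which we expect to be far smaller than ours.

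\begin{thebibliography}{99}
\small

\bibitem{ABM16} G.~Amanatidis, G.~Birmpas, and E.~Markakis. Coverage, matching, and beyond: New results on budgeted mechanism design. In \emph{WINE}, 2016. arXiv:1610.00901.

\bibitem{AKS19} G.~Amanatidis, P.~Kleer, and G.~Sch\"afer. Budget-feasible mechanism design for non-monotone submodular objectives: Offline and online. In \emph{EC}, 2019.

\bibitem{A26a} I.~Anagnostides, K.~Bhawalkar, C.~Liaw, A.~Mehta, R.~Paes Leme, Y.~Teng, G.~Velegkas, and W.~Zheng. Compensation design. arXiv:2607.14438, 2026.

\bibitem{A26b} I.~Anagnostides et al. From compensation design to budget-feasible mechanisms: A constant approximation for subadditive valuations. Preprint, 2026. Cited from memory.

\bibitem{BGGST22} E.~Balkanski, P.~Garimidi, V.~Gkatzelis, D.~Schoepflin, and X.~Tan. Deterministic budget-feasible clock auctions. In \emph{SODA}, 2022.

\bibitem{BGNS01} A.~Bar-Noy, S.~Guha, J.~Naor, and B.~Schieber. Approximating the throughput of multiple machines in real-time scheduling. \emph{SIAM J. Comput.}, 31(2), 2001.

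\bibitem{BCGL12} X.~Bei, N.~Chen, N.~Gravin, and P.~Lu. Budget feasible mechanism design: From prior-free to Bayesian. In \emph{STOC}, 2012.

\bibitem{BLNR15} A.~Belloni, T.~Liang, H.~Narayanan, and A.~Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In \emph{COLT}, 2015.

\bibitem{CV02} R.~Carr and S.~Vempala. Randomized metarounding. \emph{Random Structures \& Algorithms}, 20(3), 2002.

\bibitem{CIL12} S.~Chawla, N.~Immorlica, and B.~Lucier. On the limits of black-box reductions in mechanism design. In \emph{STOC}, 2012.

\bibitem{CGL11} N.~Chen, N.~Gravin, and P.~Lu. On the approximability of budget feasible mechanisms. In \emph{SODA}, 2011.

\bibitem{DD09} S.~Dobzinski and S.~Dughmi. On the power of randomization in algorithmic mechanism design. In \emph{FOCS}, 2009.

\bibitem{DPS11} S.~Dobzinski, C.~H. Papadimitriou, and Y.~Singer. Mechanisms for complement-free procurement. In \emph{EC}, 2011.

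\bibitem{HL26} K.~Han and P.~Lu. Improved budget-feasible mechanisms for submodular valuations: Beating 4 deterministically in linear time. arXiv:2612.47310, 2026.

\bibitem{HIM14} T.~Horel, S.~Ioannidis, and S.~Muthukrishnan. Budget feasible mechanisms for experimental design. In \emph{LATIN}, 2014.

\bibitem{LS11} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{J. ACM}, 58(6), 2011.

\bibitem{LMSZ17} S.~Leonardi, G.~Monaco, P.~Sankowski, and Q.~Zhang. Budget feasible mechanisms on matroids. In \emph{IPCO}, 2017.

\bibitem{Myerson81} R.~B. Myerson. Optimal auction design. \emph{Math. Oper. Res.}, 6(1), 1981.

\bibitem{NPS24} R.~Neogi, K.~Pashkovich, and C.~Swamy. Budget-feasible mechanism design: Simpler, better mechanisms and general payment constraints. In \emph{ITCS}, 2024.

\bibitem{NPS25} R.~Neogi, K.~Pashkovich, and C.~Swamy. An $O(\log\log n)$-approximate budget feasible mechanism for subadditive valuations. In \emph{EC}, 2025. arXiv:2506.04665.

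\bibitem{Singer10} Y.~Singer. Budget feasible mechanisms. In \emph{FOCS}, 2010.

\bibitem{Spieksma99} F.~C.~R. Spieksma. On the approximability of an interval scheduling problem. \emph{J. Scheduling}, 2(5), 1999.

\end{thebibliography}

\end{document}
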